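# Polylogarithmically Competitive Mapping of Unknown Graphs by Scattered Robots That Communicate Only When They Meet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot team that maps an unknown environment may start from several places and have no standing network. We bound how much such a team loses against a central planner. The environment is a fixed, connected, unweighted graph of at most $N$ named cells, where $N$ is known. Visiting a cell reveals its label and its neighbors. At most $N$ robots with distinct identifiers start at arbitrary cells, unaware of one another. They share a clock, leave no markers, and exchange data, of unlimited size, only when they occupy the same cell. We give a randomized policy that has the following property with probability at least $1-N^{-2}$. For every budget $t$, after $O(t\log^{16}N)$ steps the team has mapped as many cells as a planner that knows the environment can map in $t$ steps from the same starts. If that planner can map everything in $t$ steps, then every robot also holds the complete map within distance $t$ of its start. The running time does not involve the diameter of the environment. The result is asymptotic, and its constants are far from practical.

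## I. Introduction

Active mapping asks a robot team to choose trajectories that reveal as much of an unknown environment as a time budget allows. In mines, caves, and collapsed buildings, the robots may enter at different points, and walls block most radio links. A robot then cannot tell which regions its peers have covered or where help is needed.

Asgharivaskasi, Girke, and Atanasov [1] ask whether decentralized active mapping can be guaranteed to match a centralized architecture, both in the consistency of its maps and in the quality of its trajectories. Their method, ROAM, alternates consensus and gradient steps on a manifold. Its analysis concerns a single optimization over a fixed connected network, and its planning guarantee is local. Their experiments go beyond this setting: the simulated robots start at different places, and the physical robots lose contact during the mission.

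We study that question for the whole mission, in a discrete model with no network at all. The benchmark is a central planner that starts the robots from the same cells and knows the environment in advance. We show that the decentralized team matches it, at every budget, after a polylogarithmic slowdown.

Scattered starts are the main difficulty. If $k$ robots stand $t$ cells apart along a corridor, the planner finishes in $t$ steps, while gathering takes order $kt$ steps. The robots therefore cannot afford to assemble. They also cannot afford to work alone, since a robot at a junction may need to find the one branch that no peer covers. Our policy forms temporary teams, whose size grows where the unexplored volume requires it.

### A. Related Work

Multi-robot exploration is commonly driven by frontiers [2] or by mutual information [1]. Submodularity gives approximation guarantees for decentralized planning over a horizon [3], [4]. These compare plans under the current model of the environment, rather than whole missions against an informed planner.

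Competitive analysis of whole missions began with collective tree exploration [5], in which all robots start at one vertex. For trees, Cosson and Massoulié obtained the ratio $O(\sqrt k)$ [6] and recently a polylogarithmic ratio [7]. A constant ratio is impossible even with global communication. The lower bound is $\Omega(\log k/\log\log k)$ for deterministic policies [8] and $\Omega(\sqrt{\log k}/\log\log k)$ for randomized ones [9].

Two results with local communication are closest to ours. Ortolf and Schindelhauer [9] obtain a squared-logarithmic ratio in planar grids with disjoint rectangular obstacles. Dereniowski et al. [10] explore any graph with $n$ vertices and radius $D$ in $O(D)$ steps, using $Dn^{1+\varepsilon}$ robots. Both assume a common start. Cosson [11] treats exploration and rendezvous for two robots that can write at vertices. We know of no published polylogarithmic ratio for arbitrary starts in arbitrary graphs, even with a central controller. Our ratio depends on $N$, so it does not subsume bounds that depend only on $k$.

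Several ingredients come from earlier work. Recursion over distance scales appears in network synchronizers [12] and in tree exploration [13]. Lemma 1 is the clustering of Linial and Saks [14]. Lemma 4 is Haeupler's gossip argument [15], which also suggested Lemma 2. We use exponential weights [16] and the Eisenberg–Gale allocation [17]. Letting one robot wait while another searches is a standard rendezvous device [11], and recruitment by doubling recalls the freeze-tag problem [18].

### B. Contributions

In the model of Sec. II, we provide:

1. a randomized policy for arbitrary starts that matches the coverage of an informed central planner at every budget, with slowdown $O(\log^{16}N)$ and with high probability;
2. a consistency guarantee for the same policy: for any budget $t$ that lets the planner finish, each robot learns its entire radius-$t$ neighborhood in $O(t\log^{16}N)$ steps;
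3. a deterministic procedure for an assembled team that serves many locations at once, and either maps the neighborhood of each location or certifies that this neighborhood is large.

Sec. II states the problem, and Sec. III gives two tools for metrics that are only partly known. Sec. IV develops the procedure for an assembled team. Sec. V presents the policy for scattered robots and the main result, Theorem 2. The proofs are in the appendices.

## II. Problem Statement

The free space is a connected undirected graph $G$ on a set $V$ of $n$ cells, for example the free voxels of a grid with arbitrary obstacles. Let $d$ be its path metric and $\mathcal B(v,r)=\{z:d(v,z)\le r\}$. Each cell carries a semantic label. There are $k$ robots, and robot $i$ starts at its *home* $u_i\in V$.

**Assumption 1.**

- Cells and robots have distinct names in $\{0,\dots,N-1\}$, where $N\ge2$. Each robot initially knows only $N$ and its own name.
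- The robots share a clock. In one step a robot crosses one edge or waits. Any number of robots may share a cell or an edge.
- A robot can *scan* the cell it occupies, at no cost in time. This reveals the cell's name, its label, and the names of its neighbors.
- Robots in the same cell can exchange any data. There is no other communication, and nothing can be stored in a cell.
- Computation and memory are unrestricted. Each robot has private random bits. The environment and the homes are fixed before these bits are drawn.

Let $\operatorname{cov}(t)$ be the largest number of distinct cells on $k$ walks of at most $t$ edges, the $i$-th starting at $u_i$. Let $\mathrm{OPT}$ be the least $t\ge1$ with $\operatorname{cov}(t)=n$. If the labels are independent with equal entropy, the information that fixed walks gather about them is proportional to the number of cells covered.

**Problem 1.** Find a policy and a small factor $\alpha$ such that, for every environment, all homes, and every $t\ge1$, the team scans at least $\operatorname{cov}(t)$ cells within $\alpha t$ steps. For $t\ge\mathrm{OPT}$, each robot $i$ should by then hold the map of $\mathcal B(u_i,t)$.

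A *map* is a connected set $K$ of scanned cells, stored with the scan results. Its *frontier* $\partial K$ is the set of cells outside $K$ with a neighbor in $K$. The edges that meet $K$ form a connected graph on $K\cup\partial K$, whose path metric we denote by $d_K$. The *clearance* of $v\in K\cup\partial K$ is
$$h_K(v)=d(v,V\setminus K)=d_K(v,\partial K),$$
which is infinite if $K=V$. If $h_K(v)>t$, then $\mathcal B(v,t)\subseteq K$, and $d_K(v,\cdot)=d(v,\cdot)$ on this ball.

Throughout, we use
$$\Lambda=\lceil\log_2N\rceil,\qquad \Delta=2\Lambda+4,\qquad \epsilon=\frac1{16\Lambda},\qquad b=\epsilon^{-3},\qquad \nu=2\epsilon^{-2}.$$
All implied constants are absolute. Robots ignore the scans and encounters that an algorithm does not call for.

## III. Clustering in a Partially Known Metric

Groups of robots that appear to be far apart may run into the same unexplored region. We handle this in two steps. First, the groups are separated according to the distances known so far. Second, an unexpected overlap is treated as progress, because it reveals a shortcut.

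Let $X$ be an ordered set of at most $N$ points with a metric $\delta$, which may take the value $\infty$. Fix $\eta\in\{1/4,\epsilon/2\}$ and put $M=5\Lambda/\eta$. Each $c\in X$ independently draws $r_c\in\{0,\dots,M\}$, with $\Pr(r_c\ge a)=(1-\eta)^a$ for $0\le a\le M$. For $w\in X$, let $c$ be the first point with $\delta(c,w)\le(r_c+1)\Delta$. If $\delta(c,w)\le r_c\Delta$, then $w$ is *assigned* to the *center* $c$. Otherwise $w$ is *left out*. The points assigned to one center form a *cluster*.

**Lemma 1.** Each assigned point is within distance $M\Delta$ of its center. Points in different clusters are more than $\Delta$ apart. Each point is left out with probability at most $2\eta$.

**Definition 1.** The *rank* of $w\in X$ is $Z(w)=\sum_{z\in X}2^{-\delta(w,z)}$.

Ranks lie in $[1,N]$ and do not decrease when distances shrink.

**Lemma 2.** Let $\delta'\le\delta$ be a second metric on $X$, with ranks $Z'$. If $\delta(w,w')>\Delta$, $\delta'(w,w')\le1$, and $Z(w')\ge Z(w)$, then $Z'(w)\ge\frac54Z(w)$.

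*Proofs.* See Appendix A. ∎

## IV. Multi-Robot Mapping from a Common Base

Suppose that a team has assembled at a base $o$ with a common map $K$. Each robot $i$ represents a *site* $s_i\in K\cup\partial K$, and several robots may represent the same site. For Sec. V, it is not enough that the team makes progress somewhere. Every robot must obtain a result near its own site.

We measure results with tokens, which exist only in the robots' bookkeeping. For each cell $v$ and level $j\ge0$ there is a token $(v,j)$, *located* at $v$. It is *cleared* by a map $K$ if $\mathcal B(v,\epsilon b^j)\subseteq K$. In particular, $(v,0)$ is cleared exactly when $v$ is scanned. A newly cleared token may pay out a total *credit* of at most $\nu$. Tokens of positive level pay for travel in narrow regions, where there are few cells to scan.

Alg. 1 raises the clearance of each site by $b^j$, or pays the robot for the shortfall. Put
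$$R=(1+8\epsilon)b,\qquad \tau_0=6b^2,\qquad \tau_j=R(\tau_{j-1}+6b^{j+2}).$$
Robots wait as needed, so that a level-$j$ call lasts exactly $\tau_j$ steps and its rounds have equal length. Ties are broken by names.

---

**Algorithm 1: ADVANCE($j$)**

*Input:* robots at $o$, a common map $K$, and sites $s_i$.
*Output:* robots at $o$, a common map $K'\supseteq K$, and credits $\mathrm{cr}_i$.

If $j=0$, let $E_i=\{z\in\partial K:d_K(s_i,z)=h_K(s_i)\}$. Choose a maximal matching of robots $i$ to cells in $E_i$. Each matched robot scans its cell $z$, returns, and is paid $1$ by the token $(z,0)$.

If $j\ge1$, put $g=b^j$ and $g'=b^{j-1}$, and proceed as follows.

1. Choose a maximal subset of $\partial K$ with pairwise $d_K$-distances greater than $\epsilon g$. Call its cells *anchors*. Let $E_i$ be the set of anchors $w$ with $d_K(s_i,w)\le h_K(s_i)+(1+\epsilon)g$.
2. Consider the robots in turn. If some $w\in E_i$ has fewer than $1/\epsilon$ robots pinned to it, *pin* robot $i$ to $w$ and replace $E_i$ by $\{w\}$.
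3. Give each anchor a score $P_w=0$ and a counter $\ell_w=0$. Perform $R$ rounds, writing $\tilde K$ for the map at the start of a round.
   - **(a) Allocate.** Let $p_i$ be the distribution on $E_i$ proportional to $e^{-\epsilon P_w}$, and let $y_w=\sum_ip_i(w)$. Call $w$ *open* if $y_w>0$ and $h_{\tilde K}(w)\le2g$.
   - **(b) Cluster.** Compute the ranks of all anchors in the metric $\delta=d_{\tilde K}/(5g)$. Among the outcomes of the clustering of the open anchors with $\eta=\epsilon/2$, take one that minimizes the sum of $2^{\ell_w}$ over the anchors left out. Add $1$ to $\ell_w$ for those anchors.
   - **(c) Explore.** For each anchor $w$ in each cluster, send $\lfloor y_w\rfloor$ robots to the cluster's center, with temporary site $w$. Each cluster runs ADVANCE($j-1$) from its center with the map $\tilde K$. All robots return to $o$ and merge their maps. The payments made to robots with temporary site $w$ form the *income* of $w$.
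   - **(d) Account.** Call $w$ *outranked* if some token pays both $w$ and an anchor $w'$ of another cluster with $Z(w')\ge Z(w)$. Call $w$ *productive* if it is in a cluster and is not outranked. For productive $w$, let $a_w=\min\{1,\theta_w/g'\}$, where $\theta_w$ is its gain in clearance in this round, and pass the fraction $p_i(w)/y_w$ of its income to each robot $i$. For every other anchor, let $a_w=1$ and cancel its income. Add $a_w$ to $P_w$.
4. For each anchor $w$ with $h_{K'}(w)>2\epsilon g$, the tokens $(v,j)$ with $d_K(v,w)\le\epsilon g/2$ pay $g$ to each robot pinned to $w$, sharing the cost equally.

---

Line 3(a) moves robots toward anchors that lag behind. Line 2 makes the rounding of $y_w$ nearly lossless. Line 3(d) prevents two clusters from being paid for the same discovery. An anchor that is left out or outranked receives a full score without having earned it, and Sec. III ensures that this is rare. Each level therefore loses only a factor $1+O(\epsilon)$, and the product of these factors stays bounded.

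**Lemma 3.** Let $0\le j<\Lambda$. Suppose that $|K|\ge b^j$, and that $d_K(o,s_i)\le2b^{j+2}$ and $h_K(s_i)\le2b^{j+1}$ for all $i$. Then ADVANCE($j$) can be executed in $\tau_j$ steps and has the following properties.

1. Every paying token has level at most $j$, is cleared by $K'$ but not by $K$, and pays at most $\nu$ in total.
2. Every token that pays robot $i$ is located within $d_{K'}$-distance $h_K(s_i)+4b^j$ of $s_i$.
3. For every robot, $h_{K'}(s_i)-h_K(s_i)+\mathrm{cr}_i\ge b^j$.
4. Each robot scans at most $R^j$ cells, all within $d_{K'}$-distance $4b^{j+2}$ of $o$.

Repeating Alg. 1 gives a statement in which tokens no longer appear.

**Theorem 1.** Suppose Assumption 1 holds, and let $1\le t\le2^\Lambda$ and $q\ge t$ be integers. Let a team at $o$ hold a map $K$ with $|K|\ge t$, and sites with $d_K(o,s_i)\le2bt$. There is a deterministic procedure SHARE($t,q$) that returns the team to $o$ with a common map $K'\supseteq K$. Its duration is $O(\Lambda^{13}q)$ and depends only on $N$, $t$, and $q$. At its end, for each robot $i$, either

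1. $h_{K'}(s_i)>t$; or
2. robot $i$ has a *share*, which is a set of $q$ cells of $K'$ within $d_{K'}$-distance $5t$ of $s_i$.

The shares are pairwise disjoint. Each robot scans $O(\Lambda^3q)$ cells, all within $d_{K'}$-distance $4b^2t$ of $o$.

*Proofs.* See Appendix B. ∎

**Corollary 1.** Under Assumption 1, if the robots are known to have a common home, a deterministic policy gives all of them the complete map in $O(\Lambda^{13}\,\mathrm{OPT})$ steps.

*Proof.* For $t=1,2,4,\dots$, scan $\min\{t,n\}$ cells by depth-first search. If cells remain, run SHARE($t,3t$) with every site at the home. Once $t\ge\mathrm{OPT}$, we have $n\le kt+1<3kt$, so $k$ disjoint shares cannot exist. Hence the clearance of the home exceeds $t$, and every cell lies within distance $t$ of it. ∎

## V. Multi-Robot Planning from Scattered Starts

The policy runs epochs with budgets $t=1,2,4,\dots,2^\Lambda$. Robots retain the maps from earlier epochs, but each epoch plans from scratch. Within an epoch, a robot is *needy* until it has obtained its radius-$t$ neighborhood in line 4 of Alg. 2. After that it is *finished*.

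During an epoch the robots build a *contact graph* $\Gamma$. The two endpoints of an edge know each other's names and a path of length at most $10t$ between their homes. A message crosses an edge only when a robot carries it. Although a robot may have many contacts, a few visits suffice to reach them all.

**Lemma 4.** Starting and ending at home, the robots can perform a *broadcast* in $O(\Lambda^5t)$ steps, in which each robot's message reaches all robots within $250\Lambda^2$ hops in $\Gamma$.

*Proof.* See Appendix A. ∎

Finished robots help their needy contacts. If $I$ is the set of needy robots, the possible fractional workforces form the compact convex set
$$\mathcal X(I,\Gamma)=\Big\{x\in\mathbb R^I:\ x_i=1+\sum_{j\notin I,\ \{i,j\}\in\Gamma}f_{ij},\quad f_{ij}\ge0,\quad \sum_if_{ij}\le1\Big\}.\tag{1}$$
Put $\kappa=20\Lambda$, $m=256\kappa$, and $q=mt$. Each line of Alg. 2 is allotted a fixed number of steps that depends only on $N$ and $t$.

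---

**Algorithm 2: EPOCH($t$)**

Each robot scans $\min\{t,n\}$ cells by depth-first search and returns home. If $n\le t$, it has the complete map and stops. Otherwise all robots are needy, $\Gamma$ has no edges, and the following *phase* is performed $480\Lambda^2$ times.

1. **Cluster.** Each robot draws its own $r_c$ for the clustering of all robots, with $\eta=1/4$ and the hop metric of $\Gamma$. It broadcasts this number, its status, and its edges with their paths. The needy robots assigned to one center are the *members* of a team. The team also contains all finished contacts of its members.
2. **Gather.** Each team walks to its center's home along shortest routes in $\Gamma$, scanning every cell on the way. Its map consists of these cells and the cells that its robots scanned in the initial search.
3. **Allocate.** The team finds a vector $\hat x$ that maximizes $\sum_i\log\hat x_i$ over the projection of (1) onto its members. For each member $i$, it appoints $\lfloor\hat x_i\rfloor$ of its robots as *workers of $i$*, with site $u_i$.
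4. **Map.** The workers run SHARE($t,q$) while the others wait. The whole team stores the resulting map $K'$ and the names and homes of its members. Each member with $h_{K'}(u_i)>t$ becomes finished. The team cuts a tour around a spanning tree of $K'$ into nearly equal pieces, called *beats*, one for each of its robots. Everyone returns home.
5. **Probe.** Each worker that has a share draws $m$ cells from it, uniformly and independently. A session is held for each draw index, each bit position of the robot names, and each bit value. Robots whose name has that value in that position go to their drawn cell, if they have one, and wait. The others then walk all the beats that they have received in this epoch. Everyone returns home.
6. **Link.** Suppose that a worker of $i$, waiting at $v$, has met or is itself a robot with $v$ on one of its beats. Let $K''$ be the map of the team that assigned this beat. For every member $j\ne i$ of that team with $d_{K''}(u_j,v)\le5t$, they record the edge $\{i,j\}$ and a path through $v$. All records are broadcast, and the recorded edges are then added to $\Gamma$.

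---

A share shows that much space lies near a needy robot, and the probes test who else has reached that space. If another team has it in a share, the contact graph gains a shortcut. If it lies on the planner's walks of finished robots, those robots become helpers. If neither is true for many shares, the team has already covered more than the planner.

*Example.* Let $k$ corridors of length $t$ meet at a junction. Robot $0$ starts at the junction, and one robot starts at the far end of every corridor but one. The planner finishes in $t$ steps. Working alone, robot $0$ would need order $kt$ steps to find the unattended corridor. Under Alg. 2, the outer robots keep walking their beats after they have finished. A worker of robot $0$ has a share spread over many corridors, so its probes meet several of these robots. They join the next team of robot $0$ and probe in turn, and its workforce grows geometrically. •

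**Theorem 2.** Suppose Assumption 1 holds, and let the robots run EPOCH($t$) for $t=1,2,4,\dots,2^\Lambda$. There is an absolute constant $C$ such that, for every environment and all homes, the following statements hold with probability at least $1-N^{-2}$, simultaneously for all integers $t\ge1$.

1. After $Ct\Lambda^{16}$ steps, the robots have scanned at least $\operatorname{cov}(t)$ distinct cells.
2. If $t\ge\mathrm{OPT}$, then after $Ct\Lambda^{16}$ steps every robot $i$ holds a map that contains $\mathcal B(u_i,t)$.

*Proof.* See Appendix C. ∎

Taking $t=\mathrm{OPT}$ shows that exploration is $O(\log^{16}N)$-competitive. Taking $t=\max\{\mathrm{OPT},D\}$, where $D$ is the diameter of $G$, shows that all robots hold the same complete map after $O((\mathrm{OPT}+D)\log^{16}N)$ steps. This time is also optimal up to the logarithmic factor. Information moves at most one edge per step, so no policy gives a robot every label in fewer than $D/2$ steps.

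Two idealizations of the sensor are easy to relax. Suppose that a scan takes one step and is correct with probability at least $2/3$, independently of other scans. The total number of scans is polynomial in $N$, so majorities over $O(\Lambda)$ repetitions make all of them correct with probability $1-N^{-2}$. This costs at most one more logarithmic factor. Suppose next that the planner's sensor covers all cells within path distance $r$, and that such balls have at most $V_r$ cells. A depth-first detour at each step turns its walks into walks of length $O(V_rt)$ that visit those cells. The comparison then loses a factor $O(V_r)$.

## VI. Conclusions

For coverage of an unknown graph under Assumption 1, a central planner, a standing network, and prior knowledge of the environment together save at most a polylogarithmic factor in time, wherever the robots start. This answers a discrete, worst-case form of the question raised in [1]. It does not analyze ROAM itself or continuous robot dynamics.

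We have not optimized the exponent or the constants, and we report no experiments. It remains open whether scattered robots need randomness, whether the ratio can be made polylogarithmic in $k$ alone, and how much bandwidth the meetings require.

## Appendix A: Proofs of Lemmas 1, 2, and 4

**Lemma 1.** The radius bound is immediate. Say that $c$ *covers* $w$ if $\delta(c,w)\le(r_c+1)\Delta$. Every point covers itself. Suppose that $w$ and $w'$ are assigned to $c$ and $c'$, and that $\delta(w,w')\le\Delta$. Then $c$ covers $w'$ and $c'$ covers $w$. Neither center can precede the other, so $c=c'$.

For the probability bound, first use untruncated geometric variables. The event that $c$ is the first point covering $w$ is the intersection of $\{r_c\ge a\}$, for some $a\ge0$, with an event that depends only on earlier points. Given this event, $r_c\ge a+1$ has probability $1-\eta$, and it implies that $w$ is assigned. Truncation at $M$ changes some variable with probability at most
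$$N(1-\eta)^M\le(2e^{-5})^\Lambda\le\frac1{32\Lambda}\le\eta.\qquad∎$$

**Lemma 2.** Put $\alpha_z=2^{-\delta(w,z)}$ and $\beta_z=2^{-1-\delta(w',z)}$. Then $2^{-\delta'(w,z)}\ge\max\{\alpha_z,\beta_z\}$. One of $\delta(w,z)$ and $\delta(w',z)$ exceeds $\Delta/2=\Lambda+2$, so $\min\{\alpha_z,\beta_z\}\le1/(4N)$. Summing over $z$ and using $Z(w')\ge Z(w)\ge1$ gives
$$Z'(w)\ge Z(w)+\tfrac12Z(w')-\tfrac14\ge\tfrac54Z(w).\qquad∎$$

**Lemma 4.** In a *call round*, each robot exchanges data with one contact of its choice. This takes $2\Lambda$ sessions of $20t$ steps, one for each bit position and bit value. In a session, the robots whose name has that value in that position visit the home of their chosen contact, and the others stay home. Two distinct names differ in some bit, so every call succeeds.

Following [15], we build a subgraph $H$ of $\Gamma$, which is initially empty. In each iteration, the robots pass their names along $H$ for $2\Lambda$ hops. Each robot that has a contact at $H$-distance greater than $2\Lambda$ then adds the edge to one such contact.

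We claim that a robot adding an edge in iteration $a\le\Lambda+1$ then has at least $2^a$ robots within $H$-distance $a$. This is clear for $a=1$. If $i$ adds an edge to $j$ in iteration $a>1$, the two were also more than $2\Lambda$ apart at the start of iteration $a-1$, so both added edges in that iteration. At the start of iteration $a$, their balls of radius $a-1$ are disjoint, and each has at least $2^{a-1}$ robots. The claim follows.

Since $2^{\Lambda+1}>N$, iteration $\Lambda+1$ would add nothing. After $\Lambda$ iterations, therefore, any two contacts are within $H$-distance $2\Lambda$, and each robot has added at most $\Lambda$ edges. One hop along all edges of $H$ takes $\Lambda$ call rounds. The construction and the broadcast use $O(\Lambda^3)$ such hops, hence $O(\Lambda^5t)$ steps. ∎

## Appendix B: Proofs of Lemma 3 and Theorem 1

Steps 1–4 prove Lemma 3 by induction on $j$. Step 5 derives Theorem 1.

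**Step 1: Level zero.** A matched cell is within $d_K$-distance $2b^2+2b\le3b^2$ of $o$. Properties 1, 2, and 4 follow directly, and each matched robot has credit $1$. If robot $i$ is unmatched, then all of $E_i$ is scanned, because the matching is maximal. The set $E_i$ contains every cell outside $K$ at distance $h_K(s_i)$ from $s_i$. Hence the clearance of $s_i$ rises by at least $1$, which gives property 3.

**Step 2: The recursive calls are valid.** Let $j\ge1$. Each $E_i$ is nonempty, because $h_K(s_i)$ is finite and every frontier cell is within $\epsilon g$ of an anchor. An anchor in some $E_i$ is within $d_K$-distance
$$2b^{j+2}+2b^{j+1}+2g\le3b^{j+2}$$
of $o$. The allotted travel time therefore suffices. There are enough robots, since $\sum_wy_w$ equals the size of the team.

An open anchor has clearance at most $2g=2b^j$. By Lemma 1, an anchor in a cluster is within $d_{\tilde K}$-distance
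$$5g\,M\Delta\le5g\cdot160\Lambda^2\cdot6\Lambda\le2b^{j+1}$$
of its center. The hypotheses thus hold at level $j-1$. Property 4 follows, because $3b^{j+2}+4b^{j+1}\le4b^{j+2}$.

**Step 3: The payments are valid.** Suppose that one token pays anchors in two different clusters in the same round. Then at least one of those anchors is outranked. So the surviving payments of a token come from a single recursive call, and they total at most $\nu$. The token is cleared from then on and cannot pay in a later round.

Line 4 uses only tokens of level $j$, which the recursive calls do not use. The sets $\{v:d_K(v,w)\le\epsilon g/2\}$ are disjoint for distinct anchors $w$. Each has at least $\epsilon g/2$ cells, because the known graph is connected and has at least $g$ cells. Their tokens are not cleared by $K$, since $w\notin K$. They are cleared by $K'$ whenever $h_{K'}(w)>2\epsilon g$. The tokens of one anchor pay at most $g/\epsilon$ together, hence at most $2/\epsilon^2=\nu$ each. This proves property 1.

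A token that pays the anchor $w$ in a round is located within known distance $2g+4g'$ of $w$. A token that pays robot $i$, in line 3(d) or line 4, is therefore within
$$h_K(s_i)+(1+\epsilon)g+2g+4g'\le h_K(s_i)+4g$$
of $s_i$. This proves property 2.

**Step 4: Every robot gains clearance or credit.** We first bound the number of rounds in which an open anchor is not productive.

If $w$ is outranked by $w'$, then after the merge their known distance is at most $4g+8g'\le5g$. Lemmas 1 and 2 show that the rank of $w$ grows by a factor of at least $5/4$. This happens at most $4\Lambda$ times.

By Lemma 1 and averaging, the anchors left out in line 3(b) carry at most an $\epsilon$ fraction of $\sum_w2^{\ell_w}$. This sum starts at no more than $N$ and grows by a factor of at most $1+\epsilon$ per round. Hence $\ell_w\le\Lambda+\frac32\epsilon R$. An anchor that is open in every round thus satisfies
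$$h_{K'}(w)\ge g'\big(P_w-5\Lambda-\tfrac32\epsilon R\big),\tag{2}$$
where $P_w$ is its final score.

Fix a robot $i$, and let $S$ be the sum of $\sum_wp_i(w)a_w$ over all rounds. For $a\in[0,1]$ we have $e^{-\epsilon a}\le1-\epsilon(1-\epsilon)a$. In each round, $\sum_{w\in E_i}e^{-\epsilon P_w}$ is therefore multiplied by at most $\exp\big(-\epsilon(1-\epsilon)\sum_wp_i(w)a_w\big)$. It starts at no more than $N$, so
$$P_w\ge(1-\epsilon)S-\Lambda/\epsilon\qquad\text{for all }w\in E_i.\tag{3}$$

If an anchor lies in the set $E_{i'}$ of some unpinned robot $i'$, then $1/\epsilon$ robots are pinned to it. Every $y_w$ is thus an integer or at least $1/\epsilon$, and in both cases $\lfloor y_w\rfloor\ge(1-\epsilon)y_w$. By induction, a productive anchor has income at least $\lfloor y_w\rfloor g'(1-a_w)$. All other anchors have $1-a_w=0$. Summing over the rounds gives
$$\mathrm{cr}_i\ge(1-\epsilon)g'(R-S).\tag{4}$$

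Let $\rho=\min_{w\in E_i}h_{K'}(w)$. We claim that
$$\rho+\mathrm{cr}_i\ge(1+2\epsilon)g.\tag{5}$$
This is clear if $\rho>2g$. Otherwise a minimizing anchor was open in every round. Since $\Lambda/\epsilon+5\Lambda\le\epsilon b$ and $\epsilon\le1/16$, inequalities (2)–(4) yield
$$\rho+\mathrm{cr}_i\ge g'\big((1-\tfrac52\epsilon)R-\epsilon b\big)=\big(1+\tfrac92\epsilon-20\epsilon^2\big)g\ge(1+2\epsilon)g.$$

Suppose that $i$ is pinned. If $\rho\le2\epsilon g$, then (5) gives $\mathrm{cr}_i\ge g$. If $\rho>2\epsilon g$, then line 4 pays it $g$.

Suppose that $i$ is not pinned, and write $h=h_K(s_i)$. Consider any $v\notin K'$ with $d(s_i,v)<h+g$. Let $z$ be the first cell outside $K$ on a shortest path from $s_i$ to $v$. Then $z\in\partial K$ and
$$h\le d(s_i,z)=d_K(s_i,z)<h+g.$$
Some anchor $w$ has $d_K(z,w)\le\epsilon g$, and this anchor lies in $E_i$. Since $d(w,v)\ge\rho$, we obtain $d(s_i,v)\ge h+\rho-\epsilon g$. Therefore
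$$h_{K'}(s_i)-h\ge\min\{g,\rho-\epsilon g\}.$$
Together with (5), this proves property 3 and completes the proof of Lemma 3.

**Step 5: From credit to shares.** Choose $L$ with $b^L\le t<b^{L+1}$. Since $b\ge2^{12}$, we have $L<\Lambda$. The procedure SHARE($t,q$) runs ADVANCE($L$)
$$J=\big\lceil(t+\nu\Lambda q)/b^L\big\rceil$$
times. Each call uses the robots whose site still has clearance at most $t$, while the others wait at $o$. The hypotheses of Lemma 3 hold for every call.

Consider a robot whose site has clearance at most $t$ at the end. It took part in all calls, so by property 3 its total credit is at least $\nu\Lambda q$. By properties 1 and 2, the tokens that paid it are located at cells of $K'$ within known distance $t+4b^L\le5t$ of its site. Each token pays in at most one call, so the tokens at one cell pay at most $\nu\Lambda$ in total. Any $a$ such robots are therefore paid from at least $aq$ distinct cells. Hall's theorem, applied to $q$ copies of each robot, gives the disjoint shares.

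Finally, $(R/b)^L\le e^{8\epsilon\Lambda}<2$, and the recurrence for $\tau_j$ gives
$$\tau_L\le R^L(6b^2+6Lb^3)\le12\Lambda b^{L+3}.$$
Since $Jb^L=O(\Lambda^3q)$ and $b^3=O(\Lambda^9)$, the duration is $J\tau_L=O(\Lambda^{13}q)$. By property 4, each robot scans at most $JR^L=O(\Lambda^3q)$ cells, all within known distance $4b^{L+2}\le4b^2t$ of $o$. ∎

## Appendix C: Proof of Theorem 2

We first check the schedule. We then compare the probes with the planner's walks, show that a potential decreases in each phase, and sum over the phases. An epoch with $t\ge n$ gives every robot the complete map, so fix an epoch with $t<n$.

**Step 1: The epoch takes $O(\Lambda^{16}t)$ steps.** With $\eta=1/4$ we have $M\Delta\le120\Lambda^2$. A robot's team is determined by the data within $(M+1)\Delta+1\le127\Lambda^2$ hops, so one broadcast suffices for line 1. Members of different teams are more than $\Delta\ge2$ hops apart, so the teams are disjoint.

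Every robot of a team is within $121\Lambda^2$ hops of its center. It reaches the center's home in at most $1210\Lambda^2t\le2bt$ steps. The team's map is connected and has at least $t$ cells, so Theorem 1 applies. By (1), $\sum_i\hat x_i$ is at most the size of the team, so the workers can be appointed. Since $q=O(\Lambda t)$, SHARE takes $O(\Lambda^{14}t)$ steps.

Each robot contributes $O(\Lambda^4t)$ cells to the team's map $K'$, so each beat has length $O(\Lambda^4t)$. All of $K'$ lies within known distance $O(b^2t)=O(\Lambda^6t)$ of each home in the team. A robot receives $O(\Lambda^2)$ beats during the epoch, so a session of line 5 takes $O(\Lambda^8t)$ steps. There are $2\Lambda m=O(\Lambda^2)$ sessions per phase.

For each draw of each worker, every other robot walks its beats in some session during which that worker waits at the drawn cell. Robots that have shared a team in this epoch are within $242\Lambda^2$ hops of each other, because $\Gamma$ only gains edges. Both endpoints of each new edge therefore learn of it in line 6. This establishes the following fact.

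> **(L)** Suppose that a worker of $i$ draws $v$. Suppose also that $j\ne i$ was a member of a team, in this phase or an earlier one, whose map contains $v$ within known distance $5t$ of $u_j$. Then $\{i,j\}\in\Gamma$ after the phase.

A phase takes $O(\Lambda^{14}t)$ steps, and the epoch takes $O(\Lambda^{16}t)$.

**Step 2: Comparison with the planner.** Fix walks $\omega_i$ that attain $\operatorname{cov}(t)$. Each has at most $t+1\le2t$ cells. Consider a phase that starts with a needy set $I\ne\emptyset$, and let $Z$ denote the ranks of the robots in the hop metric of $\Gamma$ at that time.

Let $F$ be the set of cells on the walks $\omega_j$ with $j\notin I$. All of $F$ has been scanned. Let $U$ be the set of cells outside $F$ that have been scanned in this epoch by the end of line 4. Call the phase *rich* if $|U|>2t|I|$. In a rich phase the number of scanned cells is at least
$$|F|+|U|>|F|+2t|I|\ge\operatorname{cov}(t).\tag{6}$$

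A cell in the share of a worker of $i$ is *contested* if it also lies in the share of a worker of some $i'$ in another team, with $Z(i')\ge Z(i)$. Shares within a team are disjoint, so each cell is uncontested in at most one share.

Condition on everything up to the end of line 4. For any fixed set $Y$ of cells, the number of draws that are uncontested and fall in $Y$ is a sum of independent indicators. Its mean is at most $m|Y|/q=|Y|/t$. We use the Chernoff bound that such a sum $\xi$ satisfies $\Pr(\xi\ge a)\le2^{-a}$ whenever $a\ge6\,\mathbb E\xi$ [19, Thm. 4.4].

Call a phase that is not rich *unlucky* if some walk $\omega_j$ receives more than $\kappa$ uncontested draws, or if $U$ receives more than $\kappa|I|$ of them. The corresponding means are at most $2$ and $2|I|$. A phase is therefore unlucky with probability at most
$$(N+1)2^{-\kappa}\le N^{-18}.\tag{7}$$

**Step 3: The potential decreases.** Define
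$$\Phi=\min_{x\in\mathcal X(I,\Gamma)}\ \sum_{i\in I}\Big(1+\log_2\frac N{x_i}+4\log_2\frac N{Z(i)}\Big).$$
Both $x_i$ and $Z(i)$ lie in $[1,N]$, so
$$|I|\le\Phi\le6\Lambda|I|.\tag{8}$$
Let $I'\subseteq I$ be the set of members of all teams in this phase, and let $\Phi^+$ be the potential after the phase. We show that a phase that is neither rich nor unlucky satisfies
$$\Phi^+\le\Phi-\tfrac12|I'|+\tfrac18|I|.\tag{9}$$

Let $x$ attain the minimum in $\Phi$. For a team with member set $T$, the first-order optimality condition for $\hat x$ reads $\sum_{i\in T}x_i/\hat x_i\le|T|$. Hence the set
$$I''=\{i\in I':\hat x_i\ge x_i/2\}$$
has at least $|I'|/2$ elements. Each $i\in I''$ has $\lfloor\hat x_i\rfloor\ge\max\{1,x_i/4\}$ workers. Assign each $i\in I''$ to the first of the following cases that applies.

1. *Robot $i$ finishes.* Its term, which is at least $1$, leaves the potential.
2. *A worker of $i$ draws a contested cell.* By (L), robot $i$ becomes adjacent to a robot $i'$ with $Z(i')\ge Z(i)$ that was more than $\Delta$ hops away. By Lemma 2, $Z(i)$ grows by a factor of at least $5/4$.
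3. *At least half of the draws of its workers fall in $F$.* These draws are uncontested, and there are at least $mx_i/8=32\kappa x_i$ of them.
4. *More than half of the draws of its workers fall in $U$.* Robot $i$ then accounts for more than $128\kappa$ uncontested draws in $U$. At most $|I|/128$ robots are in this case.

The cases are exhaustive, because every cell of a share is scanned and so lies in $F\cup U$.

We now construct a second allocation $f'$, starting from zero. For each draw in $F$ of each robot $i$ in case 3, choose $j\notin I$ whose walk $\omega_j$ contains the drawn cell, and add $1/\kappa$ to $f'_{ij}$. The map with which $j$ finished contains that cell within known distance $t$ of $u_j$. By (L), $\{i,j\}$ is an edge after the phase. Each walk receives at most $\kappa$ uncontested draws, so $\sum_if'_{ij}\le1$. The resulting workforce vector $x'$ is feasible after the phase, and $x'_i\ge32x_i$ in case 3.

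The restriction of $x$ to the robots that remain needy is also feasible, since edges persist and finished robots stay finished. By convexity, so is
$$x^+=\tfrac{15}{16}x+\tfrac1{16}x'.$$
Evaluate the new potential at $x^+$. Ranks do not decrease, so no term grows by more than $\log_2\frac{16}{15}<0.1$. In case 2 the term falls by at least $4\log_2\frac54-0.1>1$. In case 3 we have $x_i^+\ge2x_i$, so the term falls by at least $1$. Consequently
$$\Phi^+\le\Phi-\Big(|I''|-\frac{|I|}{128}\Big)+0.1\,|I|,$$
which implies (9).

**Step 4: Conclusion.** Let $\Psi_r$ be the potential after $r$ phases if none of them was rich or unlucky, and let $\Psi_r=0$ otherwise. The potential is $0$ once no robot is needy.

Suppose that $\Psi_r>0$. By (8), the right side of (9) is nonnegative, so it bounds $\Psi_{r+1}$ for every outcome of the next phase. By Lemma 1, the conditional expectation of $|I'|$ is at least $|I|/2$. Using (8) again,
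$$\mathbb E[\Psi_{r+1}\mid\text{first }r\text{ phases}]\le\Psi_r-\frac{|I|}8\le\Big(1-\frac1{48\Lambda}\Big)\Psi_r.$$
After $r=480\Lambda^2$ phases,
$$\mathbb E\Psi_r\le6\Lambda Ne^{-10\Lambda}\le N^{-10}.$$
A positive value of $\Psi_r$ is at least $1$. By (7), except with probability $N^{-10}+480\Lambda^2N^{-18}$, either all robots finish or some phase is rich.

If all robots finish, each holds $\mathcal B(u_i,t)$, and these balls contain the planner's walks. If some phase is rich, (6) shows that more than $\operatorname{cov}(t)$ cells are scanned. The latter is impossible when $t\ge\mathrm{OPT}$. Both statements of the theorem therefore hold for the budget of this epoch.

At most $\Lambda$ epochs have $t<n$, so the total failure probability is at most
$$\Lambda\big(N^{-10}+480\Lambda^2N^{-18}\big)\le N^{-2}.$$
For an arbitrary integer $t\ge1$, let $t'$ be the least power of two with $t'\ge\min\{t,n\}$. Either $t'\ge n$ and every robot obtains the complete map, or $t'\ge t$ and the statements for $t'$ imply those for $t$. Since $t'<2t$, Step 1 shows that the epochs up to $t'$ end within $O(\Lambda^{16}t)$ steps. ∎

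## References

[1] A. Asgharivaskasi, F. Girke, and N. Atanasov, "Riemannian optimization for active mapping with robot teams," arXiv:2404.18321, 2024.

[2] B. Yamauchi, "Frontier-based exploration using multiple robots," in *Int. Conf. on Autonomous Agents*, 1998.

[3] N. Atanasov, J. Le Ny, K. Daniilidis, and G. J. Pappas, "Decentralized active information acquisition: Theory and application to multi-robot SLAM," in *ICRA*, 2015.

[4] M. Corah and N. Michael, "Distributed matroid-constrained submodular maximization for multi-robot exploration: Theory and practice," *Autonomous Robots*, vol. 43, 2019.

[5] P. Fraigniaud, L. Gąsieniec, D. R. Kowalski, and A. Pelc, "Collective tree exploration," *Networks*, vol. 48, 2006.

[6] R. Cosson and L. Massoulié, "Collective tree exploration via potential function method," in *ITCS*, 2024.

[7] R. Cosson and L. Massoulié, "Polylogarithmic collective tree exploration," arXiv:2609.26789, 2026.

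[8] M. Dynia, J. Łopuszański, and C. Schindelhauer, "Why robots need maps," in *SIROCCO*, 2007.

[9] C. Ortolf and C. Schindelhauer, "Online multi-robot exploration of grid graphs with rectangular obstacles," in *SPAA*, 2012.

[10] D. Dereniowski, Y. Disser, A. Kosowski, D. Pająk, and P. Uznański, "Fast collaborative graph exploration," *Information and Computation*, vol. 243, 2015.

[11] R. Cosson, "Ariadne and Theseus: Exploration and rendezvous with two mobile agents in an unknown graph," arXiv:2403.07748, 2024.

[12] B. Awerbuch and D. Peleg, "Network synchronization with polylogarithmic overhead," in *FOCS*, 1990.

[13] C. Ortolf and C. Schindelhauer, "A recursive approach to multi-robot exploration of trees," in *SIROCCO*, 2014.

[14] N. Linial and M. Saks, "Low diameter graph decompositions," *Combinatorica*, vol. 13, 1993.

[15] B. Haeupler, "Simple, fast and deterministic gossip and rumor spreading," *Journal of the ACM*, vol. 62, 2015.

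[16] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *Journal of Computer and System Sciences*, vol. 55, 1997.

[17] E. Eisenberg and D. Gale, "Consensus of subjective probabilities: The pari-mutuel method," *Annals of Mathematical Statistics*, vol. 30, 1959.

[18] E. M. Arkin, M. A. Bender, S. P. Fekete, J. S. B. Mitchell, and M. Skutella, "The freeze-tag problem: How to wake up a swarm of robots," *Algorithmica*, vol. 46, 2006.

[19] M. Mitzenmacher and E. Upfal, *Probability and Computing*. Cambridge University Press, 2005.
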